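# The exact label complexity of agnostic active learning with a general loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic active learning of a class of $N$ hypotheses, under an arbitrary loss on finite sets of actions and labels. The best hypothesis has risk at most $\beta$, and the learner must come within $\varepsilon$ of that risk. We prove that the minimax number of labels is $(1+o(1))\log N/\iota_{\rm act}(\varepsilon,\beta)$ as $N\to\infty$, where $\iota_{\rm act}$ solves a finite-dimensional rate-distortion problem with a *peak* constraint on information. Passive learning obeys the same formula with an *average* constraint. For every metric loss of diameter one and $0<\beta\le1/2$, the two complexities behave for small $\varepsilon$ as $2\beta^2\log N/\varepsilon^2$ and $\beta\log N/\varepsilon^2$. We also characterize the losses for which active learning saves a factor of order $\beta$. For all other losses, including top-two classification, it saves at most a constant factor.

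## 1 Introduction

Active learning models situations where unlabeled examples are cheap and labels are expensive: the learner inspects the examples and chooses which labels to request. In the agnostic version, the only promise is that some hypothesis in a given class has risk at most $\beta$. The goal is excess risk at most $\varepsilon$.

For binary classification with VC dimension $d$, the leading term of the passive sample complexity is $d\beta/\varepsilon^2$. Active learners need order $d\beta^2/\varepsilon^2$ labels (Kääriäinen, 2006; Beygelzimer et al., 2009), and Hanneke (2025) proved that this order is attainable for every class. Under the zero-one loss, choosing the labels therefore always saves a factor of order $\beta$ in the leading term.

Many tasks are scored differently. A grade is scored by absolute error, a ranking by Kendall distance, and an image classifier by whether the true class appears in a short list. Two questions have remained open, to our knowledge. For which losses does the saving persist? And how many labels are needed exactly, even for binary classification? We answer both for finite classes.

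**Outline and contributions.** The answer is expressed through joint laws of an action $A$ and a label $Y$. Each such law has an expected loss, a gain over the best action chosen independently of $Y$, and a mutual information. Consider mixtures of these laws with average loss at most $\beta$ and average gain at least $\varepsilon$. Let $\iota_{\rm pas}$ be the smallest possible *average* information of the components. Let $\iota_{\rm act}$ be the smallest possible *largest* information of a component. Theorem 4.3 shows that the minimax label complexities satisfy

$$m_{\rm pas}\sim\frac{\log N}{\iota_{\rm pas}(\varepsilon,\beta)},\qquad m_{\rm act}\sim\frac{\log N}{\iota_{\rm act}(\varepsilon,\beta)}.$$

The upper bounds come from a one-pass algorithm with a finite-sample guarantee (Theorem 4.1). The lower bounds are strong converses: with a constant fraction fewer labels, the success probability tends to zero (Theorem 4.2).

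We then evaluate the formula at high accuracy (Theorem 4.4). Active learning saves a factor of order $\beta$ if and only if, once dominated and duplicate actions are removed, each label has exactly one action of zero loss. Metric losses have this property, and all those of diameter one share the same sharp constant (Corollary 4.5).

Section 2 defines the problem, Section 3 gives the algorithms, Section 4 states the results, and Section 5 discusses them. Complete proofs are in the appendices.

### 1.1 Detailed literature review

**Agnostic active learning.** General algorithms go back to Balcan et al. (2006). Their analyses multiply the leading term by a disagreement coefficient or a related quantity (Hanneke, 2007; Hanneke and Yang, 2015). The treatment of general losses by Beygelzimer et al. (2009) also depends on such a coefficient. The closest work is Hanneke (2025), which removes this factor for the zero-one loss and is tight up to constants in the leading term. It covers infinite VC classes, which we do not. For passive binary classification, Mathiasen et al. (2026) give the optimal rate up to universal constants.

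**Information and prediction.** Requesting informative labels is a classical Bayesian principle (MacKay, 1992; Freund et al., 1997). Information and rate-distortion bounds on Bayesian excess risk appear in Haussler et al. (1994), Hafez-Kolahi et al. (2021), and Xu and Raginsky (2022). Sharp constants for large expert classes are known when all labels are observed (Cesa-Bianchi et al., 1997; Vovk, 1998). The passive binary constants below agree with the regret bounds of Cesa-Bianchi et al. Our main contribution is the active formula.

**Local sampling rules.** Castro et al. (2023) and Baudry et al. (2025) set the observation probability separately at each context, so that it controls the local stability term of an online learner. Our rule is also local, and we obtain it from a minimax problem. Converting an information argument into a prior-free algorithm in this way follows Lattimore and György (2021) and Xu and Zeevi (2023). Foster et al. (2022) place an exponential moment inside such a problem to obtain high-probability bounds, as we do.

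**Lower bounds.** Raginsky and Rakhlin (2011) prove information-theoretic lower bounds for both kinds of learner, up to constants. Our proof combines the strong converse argument of Wolfowitz (1957), the concentration of random codebooks used by Cuff (2016), and the Johnson argument from list decoding. Fixed labels on a large domain imitate noise, as in Ben-David and Urner (2014).

## 2 Problem Definition

Logarithms are natural, and $\mathcal P(S)$ denotes the set of distributions on a finite set $S$.

**Losses.** Fix finite sets $\mathcal A$ and $\mathcal Y$ and a loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$. We assume $\min_a\ell(a,y)=0$ for every $y$. Subtracting this minimum leaves all excess risks unchanged. The Bayes risk of $P\in\mathcal P(\mathcal Y)$ is

$$\mu(P):=\min_a\mathbb E_{Y\sim P}\,\ell(a,Y),$$

and the minimizers are the *Bayes actions* of $P$. To exclude trivial problems, we assume $\mu_{\max}:=\max_P\mu(P)>0$.

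**Interaction protocol.** The learner knows a class $\mathcal H$ of at most $N$ measurable maps from a space $\mathcal X$ to $\mathcal A$. Pairs $(X_t,Y_t)_{t\ge1}$ are drawn i.i.d. from an unknown distribution $\mathcal D$, and the learner may inspect any number of the $X_t$. An *active* learner sequentially requests at most $m$ labels. A *passive* learner receives $Y_1,\dots,Y_m$.

The learner outputs a predictor $f:\mathcal X\to\mathcal P(\mathcal A)$, whose risk is $\operatorname{er}(f):=\mathbb E_{(X,Y)\sim\mathcal D}\mathbb E_{b\sim f(X)}\ell(b,Y)$. We write $\operatorname{er}^\star:=\min_{h\in\mathcal H}\operatorname{er}(h)$. Requiring deterministic predictors does not change the limits we compute (Remark B.1).

**Label complexity.** Let $\bullet\in\{\rm act,pas\}$. We define $m_\bullet(N,\varepsilon,\delta,\beta)$ as the smallest $m$ with the following property. For every $\mathcal X$ and every class of size at most $N$, some learner of type $\bullet$ with $m$ labels satisfies

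$$\mathbb P\big(\operatorname{er}(\hat f)\le\operatorname{er}^\star+\varepsilon\big)\ge1-\delta\quad\text{for every }\mathcal D\text{ with }\operatorname{er}^\star\le\beta .$$

**Information rates.** A *coupling* is a law $J\in\mathcal P(\mathcal A\times\mathcal Y)$, with label marginal $J_Y$. Its loss, gain and information are

$$L(J):=\mathbb E_J\,\ell(A,Y),\qquad G(J):=\mu(J_Y)-L(J),\qquad I(J):=I_J(A;Y).$$

A *mixture* $\pi$ is a finitely supported distribution over couplings. We write $L(\pi)$, $G(\pi)$ and $I_{\rm pas}(\pi)$ for the averages of $L$, $G$ and $I$ under $\pi$. We write $I_{\rm act}(\pi)$ for the largest value of $I$ on the support of $\pi$. Define

$$\mathsf R_\bullet(\iota,\beta):=\max\{G(\pi):\ L(\pi)\le\beta,\ I_\bullet(\pi)\le\iota\},\qquad \iota_\bullet(\varepsilon,\beta):=\min\{\iota:\ \mathsf R_\bullet(\iota,\beta)\ge\varepsilon\}.$$

Lemma D.1 shows that four components suffice and records the regularity of these functions.

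## 3 Algorithms

Both algorithms keep weights on $\mathcal H$. At each instance they choose an action, decide whether to request the label, and fix how that label would change the weights. These choices force any excess risk above the target to increase the log-weight of the best hypothesis, which can grow by at most $\log N$ in total.

### 3.1 Shared template

**Parameters.** Fix $m\ge1$, $\beta\ge0$, $\delta\in(0,1)$ and a slack $u\in(0,1/4]$. Set

$$s:=u^2,\qquad \kappa:=\frac{\log N+s^{-1}\log(1/\delta)}m,\qquad \iota:=(1+4u)\kappa,\qquad\tau:=3u\kappa,\qquad R:=\mathsf R_\bullet(\iota,\beta+\tau).$$

We use $\psi(r):=(1-r^{-s})/s$ as a surrogate for $\log r$. It satisfies $\psi(r)\le\log r$. Two multipliers $\gamma\ge0$ and $M>0$ are specified in Section 3.2.

**Local rules.** Let $w\in\mathcal P(\mathcal A)$. A *move* at $w$ is a triple $\theta=(b,z,r)$. Here $b\in\mathcal A$ is an action, $z\in\{0,1\}$ indicates a request, and $r:\operatorname{supp}w\times\mathcal Y\to(0,\infty)$ satisfies $\sum_aw_ar(a,y)=1$ for every $y$. Its cost is

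$$g_\theta(a,y):=\ell(b,y)-\ell(a,y)-\gamma\big(\ell(a,y)-\beta\big)-(R+\tau)-Mz\big(\psi(r(a,y))-\kappa\big).$$

A finitely supported distribution $\Pi_w$ over moves is a *valid rule* if

$$\mathbb E_{\theta\sim\Pi_w}\,g_\theta(a,y)\le0\qquad\text{for all }(a,y)\in\operatorname{supp}w\times\mathcal Y.\tag{1}$$

**Algorithm.** Let $W_1$ be uniform on $\mathcal H$, and let $n:=m+\lceil M\kappa m/\tau\rceil$. For $t=1,2,\dots$:

1. Let $w_t(x)$ be the law of $h(x)$ under $h\sim W_t$. Let $f_t(x)$ be the law of $b$ under a valid rule $\Pi_{w_t(x)}$.
2. Read $X_t$ and draw $(b_t,z_t,r_t)\sim\Pi_{w_t(X_t)}$.
3. If $z_t=1$, request $Y_t$ and set $W_{t+1}(h):=W_t(h)\,r_t(h(X_t),Y_t)$. Otherwise set $W_{t+1}:=W_t$.
4. If $m$ labels have been requested or $t=n$, set $T:=t$ and return $\hat f:=\frac1T\sum_{j\le T}f_j$.

The constraint on $r$ keeps $W_t$ a strictly positive probability vector. Only finitely many vectors $w$ can arise, so all objects are measurable.

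### 3.2 Active and passive instantiations

For the **active** algorithm, $\gamma$ is a supergradient of $\mathsf R_{\rm act}(\iota,\cdot)$ at $\beta+\tau$, and $M:=1/(u\kappa)$.

For the **passive** algorithm, only moves with $z=1$ are allowed. We take a supergradient $(\lambda,\gamma)$ of $\mathsf R_{\rm pas}$ at $(\iota,\beta+\tau)$ and set $M:=(1+2u)\lambda+2u(1+\gamma)$.

These supergradients exist and are nonnegative by Lemma D.1.

**Lemma 3.1.** *In both instantiations, a valid rule exists at every $w$.*

## 4 Label Complexity Analysis

### 4.1 Guarantees of the algorithms

**Theorem 4.1 (Finite-sample guarantee).** *If $\operatorname{er}^\star\le\beta$, the algorithm of type $\bullet$ uses at most $m$ labels and, with probability at least $1-\delta$,*

$$\operatorname{er}(\hat f)-\operatorname{er}^\star\le\mathsf R_\bullet\big((1+4u)\kappa,\ \beta+3u\kappa\big)+6u\kappa .$$

The correction terms do not depend on the loss, $|\mathcal A|$ or $|\mathcal Y|$. When $\log N$ is much larger than $\log(1/\delta)$, we can take $u$ small while keeping $\kappa$ close to $\log N/m$.

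*Proof sketch.* By (1), the excess risk of $f_t$ above $R+\tau$ is at most $M$ times the expected progress of the best hypothesis, net of a charge $\kappa$ per request. With probability $1-\delta$, the total progress is at most $m\kappa$. The two cancel when the last label is requested. If the budget is never exhausted, the remainder is divided by $n$. Appendix A gives the full proof.

### 4.2 Lower bound and exact label complexity

**Theorem 4.2 (Strong converse).** *Let $\pi$ be a mixture with $G(\pi)>\varepsilon>0$, and with $L(\pi)<\beta$ or $L(\pi)=0$. Fix $\eta\in(0,1)$. There are classes of size at most $N$ on which every learner of type $\bullet$ with at most $(1-\eta)\log N/I_\bullet(\pi)$ labels fails: for some $\mathcal D$ with $\operatorname{er}^\star\le\beta$,*

$$\mathbb P\big(\operatorname{er}(\hat f)\le\operatorname{er}^\star+\varepsilon\big)=o(1)\qquad(N\to\infty),$$

*uniformly over learners.*

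The active bound holds even if the learner knows the marginal of $X$ and may query arbitrary points.

*Proof sketch.* We divide the domain into one region per component of $\pi$, draw the class at random, and generate labels from a hidden member. A successful predictor narrows this member down to a list of bounded size. This takes about $\log N$ nats, while a label supplies at most $I_\bullet(\pi)$ on average. The learner could try to exploit the known class when choosing its queries. We rule this out by a concentration bound that holds for all transcripts simultaneously. Appendix B gives the full proof.

**Theorem 4.3 (Exact label complexity).** *For every $\beta\ge0$, $\varepsilon\in(0,\mu_{\max})$, $\delta\in(0,1)$ and $\bullet\in\{\rm act,pas\}$,*

$$\lim_{N\to\infty}\frac{m_\bullet(N,\varepsilon,\delta,\beta)}{\log N}=\frac1{\iota_\bullet(\varepsilon,\beta)} .$$

Appendix B.2 derives this from the two preceding theorems.

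### 4.3 Which losses benefit from active learning?

At high accuracy, the difficulty comes from label distributions with several Bayes actions. We measure how much those actions differ by

$$\sigma(P)^2:=\max_w\ \mathbb E_{Y\sim P}\operatorname{Var}_{A\sim w}\ell(A,Y),$$

where $w$ ranges over distributions on the Bayes actions of $P$. Define

$$c_{\rm act}(\beta):=2\sup\big(\mathbb E\,\sigma(P)\big)^2,\qquad c_{\rm pas}(\beta):=2\sup\mathbb E\big[\sigma(P)^2\big].$$

Both suprema are over finitely supported laws of $P$ with $\mathbb E\mu(P)\le\beta$.

Let $\mathcal A_y:=\{a:\ell(a,y)=0\}$. A *dominant* element of $\mathcal B\subseteq\mathcal A$ is an $a\in\mathcal B$ with $\ell(a,\cdot)\le\ell(a',\cdot)$ pointwise for all $a'\in\mathcal B$. We call $\ell$ *unambiguous* if every $\mathcal A_y$ has a dominant element.

**Theorem 4.4 (High accuracy).**

*(i) For every $\beta\in(0,1]$, we have $1/\iota_\bullet(\varepsilon,\beta)\sim c_\bullet(\beta)/\varepsilon^2$ as $\varepsilon\to0$.*

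*(ii) As $\beta\to0$, we have $c_{\rm pas}(\beta)=\Theta(\beta)$. Moreover, $c_{\rm act}(\beta)=\Theta(\beta^2)$ if $\ell$ is unambiguous, and $c_{\rm act}(\beta)=\Theta(\beta)$ otherwise. The implied constants depend only on $\ell$.*

**Corollary 4.5 (Metric losses).** *Let $\mathcal A=\mathcal Y$, and let $\ell$ be a metric of diameter one. For $0<\beta\le1/2$,*

$$c_{\rm act}(\beta)=2\beta^2,\qquad c_{\rm pas}(\beta)=\beta .$$

*For all parameter values, the active bound in Theorem 4.1 gives*

$$\operatorname{er}(\hat f)-\operatorname{er}^\star\le(1+2u)\beta\sqrt{2\kappa}+9\kappa .$$

In particular, $O\big((\beta^2/\varepsilon^2+1/\varepsilon)\log(N/\delta)\big)$ labels suffice for every such metric, with a universal constant. Both results are proved in Appendix C.

## 5 Discussion and perspectives

### 5.1 Comparison of the guarantees

The table reports $\lim_N m_\bullet/\log N$ in three cases. Here $H_2$ is the binary entropy. The first row is exact, and the others are asymptotic as $\varepsilon\to0$. Appendix C.4 verifies the first and last rows.

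| Loss and noise level | Passive | Active |
|---|---|---|
| Binary zero-one, $\beta=0$, $\varepsilon<1/2$ | $1/(2\varepsilon\log2)$ | $1/H_2(\varepsilon)$ |
| Metric of diameter one, $0<\beta\le1/2$ | $\beta/\varepsilon^2$ | $2\beta^2/\varepsilon^2$ |
| Top-two among three classes, $0<\beta\le1/9$ | $4\beta/(3\varepsilon^2)$ | $\beta/\varepsilon^2$ |

### 5.2 Where does the saving come from?

Under an unambiguous loss, two actions with different losses can tie only where the Bayes risk is bounded away from zero. Such instances have total mass $O(\beta)$, so an active learner can concentrate its requests on them. Under an ambiguous loss, two actions can both be correct on the common label and differ only on rare ones. Every instance can then be hard, even when $\beta$ is small, and choosing among instances helps little.

### 5.3 Perspectives

**Infinite classes.** Our formula measures a class by its cardinality. The exact constant in terms of VC dimension remains open.

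**Proper and efficient learning.** Our predictor need not belong to $\mathcal H$, and the algorithm stores one weight per hypothesis. We do not determine the limit for proper learners, and we make no claim of computational efficiency.

## A Analysis of the algorithms

### A.1 Proof of Lemma 3.1

Fix $w$. It suffices to show that every $J\in\mathcal P(\operatorname{supp}w\times\mathcal Y)$ admits a move with $\mathbb E_Jg_\theta<0$. Indeed, the sets $\{J:\mathbb E_Jg_\theta<0\}$ then form an open cover of a compact set, so finitely many moves suffice. Von Neumann's minimax theorem, applied to these moves, gives (1).

Fix $J$, and let $b$ be a Bayes action of $J_Y$. For any move with this action,

$$\mathbb E_Jg_\theta=G(J)-\gamma(L(J)-\beta)-(R+\tau)-Mz\big(\mathbb E_J\psi(r)-\kappa\big).\tag{2}$$

Take $r_J$, $D$ and $J'$ from Lemma D.2. For $\xi\in(0,1)$, the update $r=(1-\xi)r_J+\xi$ is admissible. As $\xi\to0$, we have $\mathbb E_J\psi(r)\to D$, because $r_J>0$ on the support of $J$. Since $J$ and $J'$ have the same label marginal,

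$$G(J)=G(J')+L(J')-L(J).\tag{3}$$

**Active case, $D\le(1+u)\kappa$.** Lemma D.2 gives $I(J')\le(1+2u)(1+u)\kappa\le\iota$ and $L(J')-L(J)\le2u(1+u)\kappa<\tau$. By the choice of $\gamma$,

$$G(J')\le\mathsf R_{\rm act}(\iota,L(J'))\le R+\gamma(L(J')-\beta-\tau)\le R+\gamma(L(J)-\beta).$$

With (3), this makes (2) negative for $z=0$ and $r\equiv1$.

**Active case, $D>(1+u)\kappa$.** Take $z=1$ and an admissible $r$ with $\mathbb E_J\psi(r)>(1+u)\kappa$. Since $0\le\mathsf R_{\rm act}(\iota,0)\le R-\gamma(\beta+\tau)$, we have $\gamma\beta\le R$. Using $G(J)\le1$, we find that (2) is less than $1-Mu\kappa=0$.

**Passive case.** The supergradient inequality gives

$$G(J')\le R+\lambda(I(J')-\iota)+\gamma(L(J')-\beta-\tau).$$

Combining this with (3) and Lemma D.2,

$$G(J)-\gamma(L(J)-\beta)\le R+MD-\lambda\iota-\gamma\tau<R+\tau+M(D-\kappa).$$

The last step uses $M\kappa<\lambda\iota+(1+\gamma)\tau$. Hence (2) is negative for $z=1$ and small enough $\xi$. ∎

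### A.2 Proof of Theorem 4.1

Let $h^\star$ attain $\operatorname{er}^\star$, and let $\mathbb E_t$ denote expectation conditional on everything before round $t$. For $t\le T$, define

$$r_t^\star:=r_t(h^\star(X_t),Y_t),\qquad\phi_t:=(e^{-\kappa}r_t^\star)^{z_t},\qquad c_t:=\mathbb E_t\psi(\phi_t).$$

**One round.** We have $\psi(e^{-\kappa}r)=e^{s\kappa}(\psi(r)-\psi(e^\kappa))$ and $\psi(e^\kappa)\le\kappa$. Since $\psi(1)=0$, it follows that

$$z_t(\psi(r_t^\star)-\kappa)\le e^{-s\kappa}\psi(\phi_t).$$

Given the past and $X_t$, the move is independent of $Y_t$. We may therefore apply (1) at $(h^\star(X_t),Y_t)$ and average. As $\gamma\ge0$ and $\operatorname{er}^\star\le\beta$, we obtain

$$\operatorname{er}(f_t)-\operatorname{er}^\star\le R+\tau+Me^{-s\kappa}c_t.\tag{4}$$

**Summing the rounds.** We have $\mathbb E_t\phi_t^{-s}=1-sc_t\le e^{-sc_t}$. Thus $\prod_{j\le t\wedge T}\phi_j^{-s}e^{sc_j}$ is a nonnegative supermartingale starting at one. By Markov's inequality at time $n$, with probability at least $1-\delta$,

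$$\sum_{t\le T}c_t\le\sum_{t\le T}\log\phi_t+s^{-1}\log(1/\delta).$$

Let $Q\le m$ be the number of requests. The update rule gives

$$\sum_{t\le T}\log\phi_t=\log\frac{W_{T+1}(h^\star)}{W_1(h^\star)}-\kappa Q\le\log N-\kappa Q .$$

Hence $\sum_{t\le T}c_t\le\kappa(m-Q)$. Risk is linear in the predictor, so averaging (4) yields

$$\operatorname{er}(\hat f)-\operatorname{er}^\star\le R+\tau+\frac{M\kappa(m-Q)}T .$$

If $Q=m$, the last term vanishes. Otherwise $T=n$, and the term is at most $\tau$. ∎

## B Analysis of the lower bound

### B.1 Proof of Theorem 4.2

Let $\pi$ put positive weights $\pi_1,\dots,\pi_K$ on $J_1,\dots,J_K$. Write $\bar L=L(\pi)$, $\bar G=G(\pi)$ and $\bar I=I_\bullet(\pi)$. We have $\bar I>0$, because $I(J)=0$ implies $G(J)\le0$.

By padding with unused requests, we may assume that the learner takes exactly $m=\lfloor(1-\eta)\log N/\bar I\rfloor$ labels. Fix $\zeta>0$ with $\bar G\ge\varepsilon+4\zeta$, and with $\bar L+\zeta\le\beta$ if $\bar L>0$. Put $\xi:=1/\log N$. All asymptotic estimates below are uniform over learners.

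**Construction.** Let $\mathcal X=[K]\times[N]$, with marginal $\nu(k,j)=\pi_k/N$. Then $\sum_x\nu(x)^2\le\max_x\nu(x)\le1/N$. For $x=(k,j)$, write $J_x=J_k$, with marginals $w_x$ and $P_x$.

A *random codeword* $h$ has independent entries $h(x)\sim w_x$. Under $\mathbb P_h$, a *table* $\mathbf y$ has independent entries $\mathbf y(x)\sim J_x(\cdot\mid h(x))$. Under $\mathbb P_0$, its entries are independent with laws $P_x$. A table defines the distribution $\mathcal D_{\mathbf y}$ of $(X,\mathbf y(X))$ for $X\sim\nu$. We denote the corresponding risk by $\operatorname{er}_{\mathbf y}$.

The learner's unlabeled data and internal randomness form a seed that is independent of the table. Given the seed, the learner adaptively reads entries of the table and produces a transcript $\mathbf o=(x_t,y_t)_{t\le m}$. We only consider transcripts with $P_{x_t}(y_t)>0$ for all $t$. On the seed and the first $t$ answers, the density of $\mathbb P_h$ with respect to $\mathbb P_0$ is

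$$\Lambda_t(h,\mathbf o)=\prod_{j\le t:\ x_j\notin\{x_1,\dots,x_{j-1}\}}\frac{J_{x_j}(y_j\mid h(x_j))}{P_{x_j}(y_j)} .$$

Each factor is at most a constant $C\ge1$ depending only on $\pi$. Let $S$ be the first $t\le m$ with $\Lambda_t>N^{1-\eta/2}$, and let $S=\infty$ if there is none. Set $Z(h,\mathbf o):=\Lambda_S$ if $S\le m$, and $Z(h,\mathbf o):=0$ otherwise. This function does not depend on the learner. Changing measure on each event $\{S=t\}$ gives, for every learner,

$$\mathbb P_h(S\le m)=\mathbb E_0Z(h,\mathbf o),\qquad 0\le Z\le CN^{1-\eta/2}.\tag{5}$$

Let $\bar Z(\mathbf o)$ be the mean of $Z(h,\mathbf o)$ over a random codeword.

**Choosing the class.** Draw independent random codewords $h_1,\dots,h_N$. For a fixed predictor $f$, let $\operatorname{er}_i(f)$ be the mean of $\operatorname{er}_{\mathbf y}(f)$ under $\mathbb P_{h_i}$, and let $\operatorname{er}_0(f)$ be its mean under $\mathbb P_0$. Define

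$$v_i(x,y):=J_x(y\mid h_i(x))-P_x(y),\qquad\langle v,v'\rangle:=\sum_x\nu(x)\sum_yv(x,y)v'(x,y).$$

With probability $1-o(1)$, the following all hold:

- (a) $\frac1N\sum_iZ(h_i,\mathbf o)\le2\bar Z(\mathbf o)+\xi$ for every transcript $\mathbf o$.
- (b) $\langle v_i,v_j\rangle\le\xi$ for all $i\ne j$.
- (c) $\operatorname{er}_i(h_i)\le\bar L+\xi$ for every $i$.

For (a), fix $\mathbf o$. The variables $U_i=Z(h_i,\mathbf o)/(CN^{1-\eta/2})$ are i.i.d. in $[0,1]$, so $\mathbb Ee^{U_i}\le e^{2\mathbb EU_i}$. By Markov's inequality, (a) fails at $\mathbf o$ with probability at most $\exp(-\xi N^{\eta/2}/C)$. There are at most $(KN|\mathcal Y|)^m=\exp(O(\log^2N))$ transcripts, so a union bound applies.

For (b), the summands indexed by $x$ are independent, centered, and bounded in absolute value by $2\nu(x)$. Hoeffding's inequality bounds the failure probability for each pair by $e^{-N\xi^2/8}$. For (c), it gives $e^{-2N\xi^2}$ for each $i$.

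Fix codewords satisfying (a)–(c), and let $\mathcal H=\{h_1,\dots,h_N\}$. Now fix any learner for this class.

**A predictor is good for few codewords.** Define

$$\mathcal L(f):=\{i\in[N]:\operatorname{er}_i(f)\le\bar L+\bar G-\zeta\},\qquad q:=|\mathcal L(f)|.$$

Let $\ell_f(x,y)=\mathbb E_{b\sim f(x)}\ell(b,y)$. We have $\operatorname{er}_0(f)\ge\sum_x\nu(x)\mu(P_x)=\bar L+\bar G$. Therefore $\langle\ell_f,v_i\rangle=\operatorname{er}_i(f)-\operatorname{er}_0(f)\le-\zeta$ for every $i\in\mathcal L(f)$. Since $\|\ell_f\|^2\le|\mathcal Y|$ and $\|v_i\|^2\le2$, Cauchy–Schwarz and (b) give

$$q^2\zeta^2\le|\mathcal Y|\,\Big\|\sum_{i\in\mathcal L(f)}v_i\Big\|^2\le|\mathcal Y|(2q+q^2\xi).$$

For large $N$, it follows that $|\mathcal L(f)|\le4|\mathcal Y|/\zeta^2$ for every $f$.

**The list misses the hidden codeword.** Split according to whether $S\le m$, and change measure on the event $S=\infty$. By (5) and (a),

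$$\frac1N\sum_i\mathbb P_{h_i}\big(i\in\mathcal L(\hat f)\big)\le N^{-\eta/2}\,\mathbb E_0|\mathcal L(\hat f)|+2\,\mathbb E_0\bar Z(\mathbf o)+\xi.\tag{6}$$

By (5), $\mathbb E_0\bar Z(\mathbf o)$ is the probability that $S\le m$ when the table is generated from a *fresh* random codeword $h$, independent of the learner. In that experiment, the pairs $(h(x),\mathbf y(x))$ are independent with laws $J_x$, and are independent of the seed.

Let $\mathcal G_t$ be generated by $(x_j,h(x_j),y_j)_{j\le t}$. The increments of $\log\Lambda_t$ are almost surely bounded in absolute value by a constant depending on $\pi$. Given $\mathcal G_{t-1}$ and $x_t$, the increment has mean $I(J_{x_t})$ if $x_t$ is new, and is zero otherwise.

Its mean given $\mathcal G_{t-1}$ is therefore at most $\bar I$. For an active learner, this holds because $\bar I=\max_kI(J_k)$. For a passive learner, it holds because $x_t\sim\nu$ is independent of $\mathcal G_{t-1}$.

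Since $m\bar I\le(1-\eta)\log N$, the event $S\le m$ requires the martingale part of $\log\Lambda_t$ to exceed $\frac\eta2\log N$. Kolmogorov's maximal inequality bounds this probability by $O(m/\log^2N)=o(1)$. Thus (6) is $o(1)$.

**Conclusion.** Draw $i$ uniformly, and draw the table from $\mathbb P_{h_i}$. By (c) and Hoeffding's inequality, $\operatorname{er}_{\mathbf y}(h_i)\le\bar L+\zeta$ with probability $1-o(1)$. If $\bar L=0$, then $\operatorname{er}_{\mathbf y}(h_i)=0$ almost surely. In both cases, $\operatorname{er}^\star\le\min\{\beta,\bar L+\zeta\}$ with probability $1-o(1)$.

Given $i$, the seed and the transcript, the predictor $\hat f$ is fixed. The unread entries remain independent with their original laws, and the read entries have mass at most $m/N$. Hoeffding's inequality gives $\operatorname{er}_{\mathbf y}(\hat f)\ge\operatorname{er}_i(\hat f)-\zeta$ with probability $1-o(1)$.

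Together with (6), this shows that with probability $1-o(1)$,

$$\operatorname{er}^\star\le\beta\qquad\text{and}\qquad\operatorname{er}_{\mathbf y}(\hat f)-\operatorname{er}^\star\ge\bar G-3\zeta>\varepsilon .$$

By averaging, the same holds for some fixed table. ∎

### B.2 Proof of Theorem 4.3

**Upper bound.** Fix $0<\iota_0<\iota_\bullet(\varepsilon,\beta)$, so that $\mathsf R_\bullet(\iota_0,\beta)<\varepsilon$. By upper semicontinuity, some $u\in(0,1/4]$ satisfies

$$\mathsf R_\bullet\big((1+4u)\iota_0,\beta+3u\iota_0\big)+6u\iota_0<\varepsilon.\tag{7}$$

By Theorem 4.1 and monotonicity, $\lceil(\log N+u^{-2}\log(1/\delta))/\iota_0\rceil$ labels suffice. Divide by $\log N$, let $N\to\infty$, and then let $\iota_0$ increase to $\iota_\bullet(\varepsilon,\beta)$.

**Lower bound.** Take $\pi$ with $G(\pi)\ge\varepsilon$, $L(\pi)\le\beta$ and $I_\bullet(\pi)=\iota_\bullet(\varepsilon,\beta)$. Let $J^\star$ be the coupling from Lemma D.1. For $t\in(0,1)$, form $\pi_t$ by replacing each component $J$ with $(1-t)J+tJ^\star$.

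The function $G$ is concave, so $G(\pi_t)\ge(1-t)\varepsilon+t\mu_{\max}>\varepsilon$. Also, $L(\pi_t)=(1-t)L(\pi)$ is either zero or less than $\beta$. Theorem 4.2 gives

$$\liminf_{N\to\infty}\frac{m_\bullet}{\log N}\ge\frac{1-\eta}{I_\bullet(\pi_t)} .$$

Let $\eta,t\to0$ and use the continuity of $I$. ∎

**Remark B.1 (Deterministic predictors).** Order $\mathcal A$, draw $U$ uniformly from $[0,1]$, and let $f_U(x)$ be the $U$-quantile of $\hat f(x)$. Then $\mathbb E_U\operatorname{er}(f_U)=\operatorname{er}(\hat f)$. By Markov's inequality, $\operatorname{er}(f_U)\le\operatorname{er}(\hat f)+\zeta$ with probability at least $\zeta/(1+\zeta)$. Draw $O(\zeta^{-1}\log(2/\delta))$ copies and select among them on a fresh validation sample. The additional number of labels does not depend on $N$. Since (7) is strict and $\delta$ is arbitrary, the limit is unchanged.

## C Evaluating the information rates

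### C.1 A variance bound

For a coupling $J$ with marginals $w$ and $P$, define

$$\bar\ell(y):=\sum_aw_a\ell(a,y),\qquad\Delta(J):=\mathbb E_P\bar\ell-\mu(P)\ge0,\qquad V(J):=\mathbb E_{Y\sim P}\operatorname{Var}_{A\sim w}\ell(A,Y).$$

**Lemma C.1.** *Every coupling satisfies $G+\Delta\le\sqrt{2IV}+I$ and $G+\Delta\le\sqrt{I/2}$.*

*Proof.* We have $G+\Delta=\mathbb E_{w\otimes P}\ell-\mathbb E_J\ell$, so the second bound follows from Pinsker's inequality.

For the first, fix $t\in(0,1)$ and apply the Donsker–Varadhan inequality conditionally on $Y$. Since $|\bar\ell-\ell|\le1$,

$$t(G+\Delta)\le I+\mathbb E_{Y\sim P}\log\mathbb E_{A\sim w}e^{t(\bar\ell(Y)-\ell(A,Y))}\le I+(e^t-1-t)V\le I+\frac{t^2V}{2(1-t)} .$$

With $t=x/(1+x)$, this reads $G+\Delta\le I+I/x+xV/2$. Take the infimum over $x>0$. ∎

### C.2 Proof of Theorem 4.4

**Part (ii).** Since $\ell^2\le\ell$, we have $\sigma(P)^2\le\mu(P)$. Hence $c_{\rm act}\le c_{\rm pas}\le2\beta$.

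The set $\mathcal A$ has no dominant element, because such an action would have zero loss on every label. Lemma D.3 therefore gives a distribution $Q$ with $\sigma(Q)>0$. Put weight $\beta$ on $Q$ and the rest on a point mass, whose Bayes risk is zero. This gives

$$c_{\rm pas}(\beta)\ge2\beta\sigma(Q)^2,\qquad c_{\rm act}(\beta)\ge2\beta^2\sigma(Q)^2\qquad(0<\beta\le1).$$

Let $\ell_{\min}$ be the smallest positive value of $\ell$. Suppose that $\ell$ is unambiguous and $\mu(P)<\ell_{\min}/|\mathcal Y|$. Let $y$ be a mode of $P$. Every Bayes action lies in $\mathcal A_y$, so its loss agrees $P$-almost surely with that of the dominant element of $\mathcal A_y$. Thus $\sigma(P)=0$. As $\sigma\le1$ in general, we get $\sigma(P)\le|\mathcal Y|\mu(P)/\ell_{\min}$ for all $P$. Hence $c_{\rm act}=O(\beta^2)$.

Suppose instead that some $\mathcal A_y$ has no dominant element. Take $Q,a,a'$ from Lemma D.3 applied to $\mathcal A_y$, and let $P=(1-\beta)\delta_y+\beta Q$. Then $\mu(P)\le\beta$. Once $(1-\beta)\ell_{\min}>\beta$, every Bayes action of $P$ lies in $\mathcal A_y$, so both $a$ and $a'$ are Bayes actions. Therefore

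$$c_{\rm act}(\beta)\ge2\sigma(P)^2\ge\frac\beta2\,\mathbb E_Q\big(\ell(a,Y)-\ell(a',Y)\big)^2=\Omega(\beta).$$

**Part (i).** We have just shown that $c_\bullet(\beta)>0$. Since $\mathsf R_\bullet$ is monotone, it suffices to prove $\mathsf R_\bullet(\iota,\beta)\sim\sqrt{c_\bullet(\beta)\,\iota}$ as $\iota\to0$.

For the lower bound, fix a finitely supported law of $P$ with $\mathbb E\mu(P)\le\beta$. For each $P$, take $w$ attaining $\sigma(P)$ and define, for small $t\ge0$,

$$J(a,y)=w_aP_y\big(1-t(\ell(a,y)-\bar\ell(y))\big).$$

This coupling has label marginal $P$, and

$$L(J)\le\mu(P),\qquad G(J)=t\sigma(P)^2,\qquad I(J)\le\mathrm{KL}(J\,\|\,w\otimes P)=\tfrac12t^2\sigma(P)^2+O(t^3).$$

In the active case, take $t=t_0/\sigma(P)$, or $t=0$ if $\sigma(P)=0$. The mixture has gain $t_0\mathbb E\sigma$ and largest information at most $t_0^2/2+O(t_0^3)$. In the passive case, take $t=t_0$. The gain is $t_0\mathbb E\sigma^2$, and the average information is at most $t_0^2\mathbb E\sigma^2/2+O(t_0^3)$. Letting $t_0\to0$ and optimizing the law of $P$ gives $\liminf\mathsf R_\bullet/\sqrt\iota\ge\sqrt{c_\bullet(\beta)}$.

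For the upper bound, take $\iota_j\to0$ along which the limit superior is attained. Let $\pi_j$ be optimal mixtures with four components. After passing to a subsequence, their weights and components converge to those of a mixture $\pi$.

We have $G(\pi_j)\ge0$, and Lemma C.1 with Jensen's inequality gives $G(\pi_j)+\mathbb E_{\pi_j}\Delta\le\sqrt{\iota_j/2}$. Thus $G(\pi)=0$ and $\mathbb E_\pi\Delta=0$. The first equality gives $\mathbb E_\pi\mu(J_Y)=L(\pi)\le\beta$. The second shows that each component of positive weight uses only Bayes actions, so $V(J)\le\sigma(J_Y)^2$.

By Lemma C.1, with Cauchy–Schwarz in the passive case,

$$\frac{G(\pi_j)}{\sqrt{\iota_j}}\le\sqrt{\iota_j}+\begin{cases}\sqrt2\ \mathbb E_{\pi_j}\sqrt V&\text{(active)},\\[1mm]\sqrt{2\,\mathbb E_{\pi_j}V}&\text{(passive)}.\end{cases}$$

Since $V$ is continuous, the limit of the right-hand side is at most $\sqrt{c_\bullet(\beta)}$. ∎

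### C.3 Proof of Corollary 4.5

Fix a coupling with marginals $w$ and $P$. Write $\mu=\mu(P)$ and $e_a=\mathbb E_P\ell(a,Y)\in[\mu,1]$. The triangle inequality gives

$$|\ell(a,y)-\ell(a',y)|\le\ell(a,a')\le e_a+e_{a'} .$$

For fixed $y$, the intervals $[\ell(a,y)-e_a,\ \ell(a,y)+e_a]$ intersect pairwise, so they have a common point. Centering at this point gives $\operatorname{Var}_{A\sim w}\ell(A,y)\le\mathbb E_we_A^2$. As $e_a^2\le\mu^2+2(e_a-\mu)$, we obtain

$$V\le\mu^2+2\Delta.\tag{8}$$

Taking $w$ supported on Bayes actions shows that $\sigma\le\mu$. Also $\sigma\le1/2$, so $\sigma^2\le\mu/2$. Hence $c_{\rm act}\le2\beta^2$ and $c_{\rm pas}\le\beta$.

For equality, let $P$ be uniform on two points at distance one. Both points are Bayes actions, and $\mu=\sigma=1/2$. Put weight $2\beta$ on $P$ and the rest on a point mass.

Next, Lemma C.1 and (8) give

$$G+\Delta\le\mu\sqrt{2I}+2\sqrt{I\Delta}+I\le\mu\sqrt{2I}+\Delta+2I .$$

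Since $\mu=L+G\le L+\sqrt{I/2}$, it follows that $G\le L\sqrt{2I}+3I$. Therefore $\mathsf R_{\rm act}(\iota,\beta)\le\beta\sqrt{2\iota}+3\iota$ for all $\iota,\beta\ge0$.

The stated risk bound is trivial if $\kappa>1$. Otherwise, use $\iota\le2\kappa$ and $\tau\le3\kappa/4$ in Theorem 4.1 to get

$$(\beta+\tau)\sqrt{2\iota}+3\iota+2\tau\le(1+2u)\beta\sqrt{2\kappa}+9\kappa.\qquad∎$$

### C.4 The remaining rows of the table

**Binary classification with $\beta=0$.** Zero loss forces $A=Y$, so each component has $G\in[0,1/2]$ and $I=H_2(G)$. Some component must have $G\ge\varepsilon$, and a single component with $G=\varepsilon$ is feasible. Hence $\iota_{\rm act}=H_2(\varepsilon)$. Also $H_2(g)\ge2g\log2$ on $[0,1/2]$, with equality at both endpoints. Hence $\iota_{\rm pas}=2\varepsilon\log2$.

**Top-two among three classes.** Identify a pair of classes with the class it omits, so that $\ell(a,y)=\mathbf 1\{a=y\}$ and $\mu(P)=\min_yP_y$. With one Bayes action, $\sigma=0$. With two, $\sigma^2=\mu/2$. With three, $\mu=1/3$ and $\sigma^2=2/9$.

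Thus $\sigma^2\le2\mu/3$, with equality for the uniform distribution and for point masses. This gives $c_{\rm pas}=4\beta/3$.

For $\beta\le1/9$, we always have $\sigma\le(\beta+\mu)/\sqrt{8\beta}$. With two Bayes actions this is the AM–GM inequality, and with three it is equivalent to $(1-3\sqrt\beta)(1-\sqrt\beta)\ge0$. Hence $\mathbb E\sigma\le\sqrt{\beta/2}$, with equality at $P=(1-2\beta,\beta,\beta)$. This gives $c_{\rm act}=\beta$.

## D Technical tools

**Lemma D.1 (Regularity).** *The following hold.*

1. *The maximum defining $\mathsf R_\bullet$ is attained with at most four components.*
2. *$\mathsf R_\bullet$ is nonnegative, nondecreasing in each argument, and upper semicontinuous on $[0,\infty)^2$.*
3. *$\mathsf R_{\rm act}(\iota,\cdot)$ is concave, and $\mathsf R_{\rm pas}$ is jointly concave.*
4. *There is a coupling $J^\star$ with $L(J^\star)=0$ and $G(J^\star)=\mu_{\max}$.*
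5. *For $0<\varepsilon<\mu_{\max}$, the minimum defining $\iota_\bullet$ is attained and lies in $(0,\infty)$.*

*Proof.* A point mass on a pair of zero loss has $G=L=I=0$, so it is always feasible. By Carathéodory's theorem, any mixture can be reweighted onto at most four of its components without changing the averages of $(G,L,I)$. The parameter space of four-component mixtures is compact. On it, $G$, $L$ and $I_{\rm pas}$ are continuous, and $I_{\rm act}$ is lower semicontinuous. This gives attainment and upper semicontinuity.

Monotonicity is immediate, and concavity follows by taking convex combinations of mixtures. For $J^\star$, draw $Y$ from a maximizer of $\mu$ and let $A$ be an action of zero loss on $Y$. Finally, $\mathsf R_\bullet(0,\beta)=0$ and $\mathsf R_\bullet(I(J^\star),\beta)\ge\mu_{\max}$, while the set $\{\iota:\mathsf R_\bullet(\iota,\beta)\ge\varepsilon\}$ is closed. ∎

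**Lemma D.2 (Truncation).** *Let $u\in(0,1/4]$, $s=u^2$, $w\in\mathcal P(\mathcal A)$, and let $J\in\mathcal P(\operatorname{supp}w\times\mathcal Y)$ have label marginal $P$. Define $r_J(a,y)=J(a,y)/(w_aP_y)$, with $r_J(a,y)=1$ when $P_y=0$. Let $D=\mathbb E_J\psi(r_J)$. Then there is a coupling $J'$ with label marginal $P$ such that*

$$I(J')\le(1+2u)D,\qquad|L(J')-L(J)|\le2uD .$$

*Proof.* Define $\varphi_s(r)=r\psi(r)-r+1$ and $\varphi_0(r)=r\log r-r+1$, extended continuously to $r=0$. Both functions and their first derivatives vanish at $1$, and

$$\varphi_s''(r)=(1-s)r^{-1-s},\qquad\varphi_0''(r)=1/r,\qquad D=\mathbb E_{w\otimes P}\,\varphi_s(r_J).$$

Let $B=e^{1/u}$. On $(0,B]$, we have $\varphi_0''/\varphi_s''\le e^u/(1-u^2)\le1+2u$. Hence $\varphi_0\le(1+2u)\varphi_s$ on $[0,B]$.

Also $\psi(B)=(1-e^{-u})/u^2\ge1/u-1/2$. For $r\ge B$, this gives $\varphi_s(r)\ge r(\psi(B)-1)\ge r/(2u)$. Hence $(r-B)_+\le2u\varphi_s(r)$ for all $r\ge0$.

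For each $y$,

$$\sum_aw_a(r_J-B)_+\le\sum_aw_a(r_J-1)_+=\sum_aw_a(1-r_J)_+ .$$

We can therefore choose $\alpha_y\in[0,1]$ so that $r':=\min\{r_J,B\}+\alpha_y(1-r_J)_+$ satisfies $\sum_aw_ar'(a,y)=1$. Set $J'(a,y)=w_aP_yr'(a,y)$.

The value $r'$ is at most $B$ and lies between $r_J$ and $1$. Thus $\varphi_0(r')\le(1+2u)\varphi_s(r')\le(1+2u)\varphi_s(r_J)$, and

$$I(J')\le\mathrm{KL}(J'\,\|\,w\otimes P)=\mathbb E_{w\otimes P}\,\varphi_0(r')\le(1+2u)D .$$

The total variation distance between $J$ and $J'$ is $\mathbb E_{w\otimes P}(r_J-B)_+\le2uD$. Since $\ell$ takes values in $[0,1]$, this also bounds $|L(J')-L(J)|$. ∎
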